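# The Stability Slack of FCFS in LLM Inference Is Second Order in the Output Length

Claude

*Autonomous unpublished manuscript*

## Abstract

A GPU serving a large language model (LLM) must hold the growing key-value (KV) cache of every request in its batch. Nie, Si and Zhou (2026) showed that such a queue is overloaded above an explicit rate $\mu$ and stable below $\mu(1-\delta)$, where $\delta$ is the largest request's share of the memory. We determine how far this slack can be reduced for first-come-first-served (FCFS) scheduling. With backfilling, the slack is at most the largest *prompt's* share of the memory plus approximately $\delta^2/4$. Our main result is that the exponent 2 is optimal. For one-token prompts and truncated geometric outputs, with about $N$ requests per batch, the slack is $\Theta(N^{-2})$. Without backfilling, the same workload has slack $N^{-4/3}$, up to a logarithmic factor.

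## 1 Introduction

Reasoning models often answer a short prompt with a very long output. Each generated token enlarges the KV cache, so a single request may eventually occupy a sizable part of the GPU. Capacity planning must account for the memory left idle when such requests do not fit together.

Nie et al. (2026) give a queueing model for this question. Their rate $\mu$ is the throughput of a GPU whose memory is always full. Their stability theorem allows for one largest request of idle memory in every batch. If that request needs a quarter of the memory, a quarter of the capacity is left undecided.

This allowance cannot be avoided for jobs of fixed size. A growing request, however, passes through every size between its prompt length and its final length, so the system always has small steps with which to fill holes. We study how much FCFS gains from them. There are three contributions.

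1. **A second-order guarantee.** For every workload, we give a stronger stability condition for FCFS with backfilling. Output lengths enter its slack only quadratically.
2. **A matching lower bound.** We exhibit a workload with one-token prompts on which this condition gives the true slack up to a constant factor, for every arrival distribution.
3. **A separation.** If the scheduler stops at the first request that does not fit, the exponent on the same workload falls from $2$ to $4/3$.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 states the results, Section 5 evaluates the guarantee, and Section 6 concludes. Complete proofs are in the appendices.

## 2 Literature Review

**Queueing and LLM Inference.** The closest work is Nie et al. (2026), whose model and memory accounting we use. To our knowledge, $\mu(1-\delta)$ is the best previously published guarantee for FCFS in that model. Ao et al. (2026) show that greedy admission can lose up to half of the throughput when eviction destroys progress. Dong and Cao (2026) limit overflow by controlling admissions. The losses studied here occur even though swapping is free and no progress is destroyed.

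**Theoretical Modeling for LLM Inference.** Li, Wang and Si (2026) prove fluid optimality of a $c\mu$ rule with divisible requests. Bao (2026) gives a clairvoyant scheduler whose throughput approaches the optimum as memory grows with request sizes fixed. These results do not determine the order of the FCFS slack.

**Stochastic Bin Packing Problems.** Coffman and Stolyar (2001) and Gamarnik (2004) study greedy packing in queues of fixed-size items. Backfilling FCFS is the First-Fit rule of that literature. For multiserver jobs, Wang, Xie and Harchol-Balter (2020) prove the analogue of the $1-\delta$ condition. Grosof, Harchol-Balter and Scheller-Wolf (2020) show that FCFS can waste nearly one largest job.

It is classical that a steady supply of small items makes greedy packing efficient (Bentley et al., 1984). We also borrow the saturated-system method (Baccelli and Foss, 1995) and the idea, familiar from Tanaka's formula, of counting level crossings with convex functions.

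## 3 Model

We take the batch time as the unit of time. The GPU holds $M$ tokens. The numbers of arrivals at the ends of slots are i.i.d. with mean $\lambda>0$, and are zero with positive probability. Independently, requests have i.i.d. prompt and output lengths $(s,o)$ with finite support. Put
$$\bar s=\max s,\qquad L=\max(s+o)\le M,\qquad \delta=L/M.$$

**Prompt Processing.** The chunk size $\hat s$ divides every $s$. A request performs steps of sizes
$$\hat s,\ 2\hat s,\ \dots,\ s,\ s+1,\ \dots,\ s+o.$$
Its *size* is the size of its next step, and $g(s,o)$ is the sum of its step sizes. In each slot, a batch of total size at most $M$ is *served*: each member performs one step. Requests outside the batch occupy no GPU memory, and swapping is free.

**Work-conserving Scheduling.** FCFS scans the requests from oldest to youngest. There are two ways to handle a request that does not fit.

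- *Backfilling FCFS* skips it and continues, adding every later request that fits. Its batches are maximal, as in the proof of Nie et al.
- *Blocking FCFS* ends the scan.

Both give started requests priority over unstarted ones. Both leave fewer than $L$ tokens idle whenever a request is omitted, so the $1-\delta$ guarantee applies to both.

**System Stability.** The system starts empty. It is *stable* if the empty state is positive recurrent, and *unstable* otherwise. The full-memory rate is $\mu=M/\mathbb E[g(s,o)]$.

## 4 The Stability and Instability Conditions

Let $g_x$ be the expected total size of those steps of a request whose size is at least $x$. Define
$$\nu=\min_x\frac{\max\{M-x+1,\ x\}}{g_x},$$
where $x$ ranges over the step sizes that occur. We always have $\nu>\mu(1-\delta)$.

**Theorem 4.1.** *Backfilling FCFS is stable if $\lambda<\nu$. Moreover, if $\kappa:=1-\bar s/M\ge\delta$, then*
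$$\frac{\nu}{\mu}\ \ge\ \frac{\kappa+\sqrt{\kappa^2-\delta^2}}{2}\ =\ 1-\frac{\bar s}{M}-\frac{\delta^2}{4}-O(\delta^3).\tag{1}$$

If the backlog consists of requests of size $x$, fewer than $x$ tokens are idle. When $x$ is large, those requests have already performed many steps. Balancing the two effects gives (1).

The prompt term is necessary for the usual packing reason. Take $s=\hat s$, $o=1$ and $M=(k+1)s-1$. At most $k$ requests fit, so every policy has slack at least $(1-o(1))s/M$ as $s\to\infty$ with $k$ fixed.

The quadratic term is subtler, because one might expect small requests to fill all the holes. For integers $N$ and $\ell\ge N^3$, define the *geometric workload* by
$$M=N\ell,\qquad s=\hat s=1,\qquad L=\lceil10\ell\ln N\rceil,\qquad o=\min\{O,L-1\},$$
where $O$ is geometric on $\{1,2,\dots\}$ with mean $\ell$.

**Theorem 4.2.** *There are absolute constants $c,C,N_0>0$ with the following property. For the geometric workload with $N\ge N_0$, and for every arrival distribution, backfilling FCFS is*

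- *stable if $\lambda<\mu(1-CN^{-2})$;*
- *unstable if $\lambda>\mu(1-cN^{-2})$.*

**Theorem 4.3.** *In the same setting, blocking FCFS is*

- *stable if $\lambda<\mu(1-CN^{-4/3}\ln N)$;*
- *unstable if $\lambda>\mu(1-cN^{-4/3})$.*

Here $\bar s/M\le N^{-4}$ and $\delta\sim10(\ln N)/N$. Thus, for every $\varepsilon>0$, no slack of the form $O(\bar s/M+\delta^{2+\varepsilon})$ is valid for backfilling. For blocking, no slack of the form $O(\bar s/M+\delta^{4/3+\varepsilon})$ is valid.

*Proof Sketch.* In steady state, $\lambda=\mu(1-W/M)$, where $W$ is the mean idle memory. It therefore suffices to bound $W$ from below.

Older requests are larger. The longest prefix of the queue that fits has $N\pm O(N^{2/3})$ members, and its last member has size of order $\beta=\ell N^{-1/3}$. As the prefix grows, its last member is pushed out and leaves a hole of order $\beta$. The hole then shrinks steadily. Blocking wastes this hole, which gives the exponent $4/3$.

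Backfilling puts the largest request that fits into the hole. What remains depends on the gaps between consecutive sizes of swapped-out requests. We show that many of these gaps have order at least $\ell/N$. Each time the end of the prefix crosses a request, that request gains about $\beta/N$ on its successor, and there are at least order $N^{1/3}$ crossings.

The gaps produce holes of size about $\ell/N$ so often that the small steps cannot fill them all. Hence $W=\Omega(\ell/N)$. ∎

## 5 Numerical Illustration

The table evaluates (1) for $M=131{,}000$, the memory size used by Nie et al., and prompts of at most 2,048 tokens. The entries are guaranteed fractions of $\mu$ in the model. They are not measurements.

| Largest request $L$ | Earlier guarantee $1-\delta$ | Theorem 4.1 |
|---|---|---|
| 16,384 | 0.875 | 0.980 |
| 32,768 | 0.750 | 0.968 |
| 65,536 | 0.500 | 0.916 |

## 6 Conclusion and Discussion

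For backfilling FCFS, the effect of long outputs on the stability slack can be reduced from first order to second order, and the exponent cannot be improved. Backfilling is essential to this conclusion.

**Scope.** We retain the assumptions of constant batch time and free swapping, and backfilling may swap frequently. Theorems 4.2 and 4.3 are asymptotic, and their constants are not optimized. The best coefficient of $\delta^2$ in (1) remains open, as does the need for the logarithm in Theorem 4.3.

## Appendix A. Proof of Theorem 4.1

Call a list of $m$ consecutive requests *$\varepsilon$-typical* if $m\ge1/\varepsilon$ and, in every prefix of the list, the count of each type $(s,o)$ is within $\varepsilon m$ of its mean.

**Lemma A.1.** *Fix $x\in\{1,\dots,L+1\}$. Suppose an $\varepsilon$-typical list of $m$ requests has arrived, all older requests have left, and the list has performed all its steps of size less than $x$. Then backfilling FCFS finishes the list within $m/\nu+o(m)$ further slots, uniformly as $\varepsilon\to0$.*

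*Proof.* We use downward induction on $x$. The case $x=L+1$ is trivial, and so is the induction step when $x$ is not a step size.

Otherwise, split the list into a fixed number $q$ of nearly equal blocks. Each block is $O(q\varepsilon)$-typical. Let $t_r$ be the time at which blocks $1,\dots,r$ have performed all their steps of size at most $x$. Let $T_r$ be the time at which they have left.

Take $r<q$ and a slot before $t_r$. Some request $i$ in the first $r$ blocks has size exactly $x$. In every earlier slot in which a younger request performed a step of size $x$, request $i$ also fitted and was served. Hence at most $LM$ younger requests have performed such a step.

By typicality, block $r+1$ therefore contains more than $M$ requests of current size $x$, and one of them is skipped. So blocks $1,\dots,r+1$ use at least $M-x+1$ tokens. They also use at least $x$ tokens, because the oldest request is served. All their remaining steps have size at least $x$. Thus
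$$t_r\le\frac{(r+1)(m/q)g_x+o(m)}{\max\{M-x+1,x\}}\le\frac{(r+1)m}{q\nu}+o(m).$$

The induction hypothesis, applied to block $r$, gives
$$T_r\le\max\{T_{r-1},t_r\}+\frac{m}{q\nu}+o(m).$$
Hence $T_{q-1}\le(q+1)m/(q\nu)+o(m)$. The last block needs at most $L\lceil m/q\rceil$ further slots. Since $q$ is arbitrary, the lemma follows. ∎

**Stability.** Choose $\eta>0$ with $(1+\eta)\lambda<\nu$. Extend the input to negative times, and regard those requests as already finished. Let $A(t)$ be the age of the oldest request at time $t$, or zero if there is none. Put $C_\eta=2+\eta+1/\eta$.

Apply the strong law of large numbers backward from $t$, together with Lemma A.1 for $x=1$. This gives a finite random $Y_t\ge1$, whose law does not depend on $t$, with the following property. For every $z\ge Y_t$, consider the arrivals in any window of length $(1+\eta)z$ inside $[t-C_\eta z,t]$. Once they have all arrived and all older requests have left, they are finished in fewer than $z$ slots.

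Suppose $z_0=A(t)\ge Y_t$. Then $z_1:=A(t-z_0)>(1+\eta)z_0$, since otherwise every request present at time $t-z_0$ would have left before $t$. Continue with
$$z_{j+1}=A(t-z_0-\dots-z_j).$$
Geometric growth gives $z_0+\dots+z_j\le(1+1/\eta)z_j$. The same argument therefore applies at every stage and yields $z_{j+1}>(1+\eta)z_j$. This is impossible in a system that started empty at time zero.

Hence $A(t)<Y_t$, and the queue lengths are tight. The chain is irreducible and has finitely many states of each queue length, so it is positive recurrent.

**The bound (1).** Let $\rho=(\kappa+\sqrt{\kappa^2-\delta^2})/2$. For $x\le\bar s$ we have $(M-x+1)/g_x\ge\kappa\mu\ge\rho\mu$.

Now let $x=\bar s+v$ with $v\ge1$, and put $\xi=v/L<1$. A request that reaches size $x$ performs steps of all sizes $\bar s,\dots,x-1$. The share of its work on sizes below $x$ is therefore at least
$$\frac{\sum_{a=\bar s}^{x-1}a}{\sum_{a=\bar s}^{L}a}\ \ge\ \Big(\frac{v}{L-\bar s+1}\Big)^2\ \ge\ \xi^2.$$
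Consequently,
$$\frac{M-x+1}{g_x}\ge\mu\,\frac{\kappa-\delta\xi}{1-\xi^2}\ge\rho\mu.$$
The last inequality holds because $\rho\xi^2-\delta\xi+\kappa-\rho$ has discriminant zero. ∎

## Appendix B. Stationary Estimates for the Geometric Workload

Put
$$p=1/\ell,\qquad k_0=N^{2/3},\qquad \beta=\ell N^{-1/3}.$$
The letters $c,C$ denote positive absolute constants that may change from line to line. We take $N$ large after all other constants have been fixed. All estimates are uniform in $\ell\ge N^3$ and in the arrival distribution. Thresholds are rounded to integers without comment.

Neither policy looks at output lengths, so we reveal them one step at a time. A served request of size $x$ departs with probability $0$ if $x=1$, probability $p$ if $1<x<L$, and probability $1$ if $x=L$. It reaches size $x\ge2$ with probability $f_x=(1-p)^{x-2}$. Put $f_1=1$, and note that $f_L\le2N^{-10}$.

A request's *position* is its rank, oldest first, among those present. Let $x_j$ be the size at position $j$, or zero if that position is empty. Of two requests of equal size, the younger is served only if the older is. Hence $x_1\ge x_2\ge\cdots$.

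Let $Z_J=x_1+\dots+x_J$, and let $n$ be the number of requests in the longest prefix that fits. These requests are *primary*. Any other served requests are *secondary*, and their total size is less than $L$.

Let $w$ be the idle memory and $W=\mathbb Ew$. We work in one of two stationary regimes.

- **Open:** either policy is stable, and $W\le\beta$.
- **Saturated:** blocking FCFS has an infinite supply of new requests. Only the first $M$ requests can have started, so the chain is finite. We take the stationary law of any recurrent class and let $\lambda$ be its throughput. Here $W\le L$.

A "fraction of requests" means a long-run rate divided by $\lambda$. Steps of size $x$ are performed at rate $\lambda f_x$, so
$$\lambda=\mu(1-W/M).\tag{2}$$
We have $\sum f_x=\ell(1+O(N^{-3}))$ and $\sum xf_x=\ell^2(1+O(N^{-3}))$. It follows that $\lambda\sim N/\ell$, that $\lambda\beta\sim k_0$, and that the mean number of requests served is $N+O(\ln N)$.

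Let $R_z$ be $w$ plus the total size of the served requests of size at most $z$. Then
$$\mathbb ER_z\le W+\lambda z^2.\tag{3}$$

**Lemma B.1.** *Let $j\le2N$ and let $A$ be a set of states.*

*(a) The fraction of requests that jump over position $j$ is $o(1)$.*

*(b) The fraction that leave position $j$ during a slot whose state is in $A$ is at most $3\mathbb P(A)+o(1)$.*

*(c) If $j\ge N/2$ and $A\subseteq\{n\ge j,\ x_j\ge2\}$, the fraction in (b) is at least $\mathbb P(A)/3$.*

*Proof.* Slots that serve a request of size $L$ have frequency at most $\lambda f_L$. In other slots, the first $j$ requests depart independently, each with probability at most $p$.

A jump over $j$ requires at least two of them to depart, and the number of jumping requests is at most the number that depart. So the rate in (a) is at most $(2Np)^2+2N\lambda f_L=o(\lambda)$. The rate in (b) is at most $2Np\,\mathbb P(A)+\lambda f_L$. In (c), it is at least $(1-(1-p)^{N/2})\mathbb P(A)$. ∎

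**Lemma B.2.**

*(a) For $k_0\le k\le N/\ln N$ and $z\ge1$, the mean number of served requests with position above $N+k$ and size above $z$ is at most $CN\ell/(kz)$.*

*(b) $\mathbb E|n-N|\le Ck_0$. For $k\ge0$, the mean number served at positions at least $N-k$ is at most $k+Ck_0$.*

*(c) For $k_0\le k\le N/2$ and $z\ge1$,*
$$\mathbb P(x_n>z)\le Ck_0/k+Ck/(\lambda z).$$

*Proof.* (a) Put $J=N+k$ and $S=(M-Z_J)^+$. Let $\Delta$ be the one-slot change in the total size of the requests now in the first $J$ positions. Their survivors remain among the first $J$, so the next value $S'$ satisfies
$$S'^2\le S^2-2S\Delta+\Delta^2.$$
Stationarity gives $2\mathbb E[S\Delta]\le\mathbb E\Delta^2$. Treating separately the slots that serve a request of size $L$, we get
$$\mathbb E\Delta^2\le C\Big(N^2+p\lambda\sum_xx^2f_x+M^2\lambda f_L\Big)\le CN\ell.$$

Suppose $S>0$. All the requests in the first $J$ positions are then served. If there are $m$ of them, and $m_L$ have size $L$, the conditional mean of $\Delta$ is at least $m-N-1-(L+1)m_L$. The case $m<J$ occurs only in the open regime, and there it implies $S=w$. Hence
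$$\mathbb E[S\Delta]\ge(k-1)\mathbb ES-2N\beta-M(L+1)\lambda f_L.$$
It follows that $\mathbb ES\le CN\ell/k$. The served requests beyond position $J$ have total size at most $S+L$, which proves (a).

(b) On average, at most $\lambda\beta$ served requests have size at most $\beta$. Part (a), with $k=k_0$ and $z=\beta$, now gives $\mathbb E(n-N)^+\le Ck_0$. The mean number of secondary requests is at most $\lambda\beta+L/\beta\le Ck_0$, so $\mathbb En\ge N-Ck_0$. Both claims follow.

(c) Put $j=N-k$. A request of size above $z$ at position $j$ has been served at least $z$ times at positions at least $j$. Let $F$ be the fraction of requests served that often there. Lemma B.1(c) gives
$$\mathbb P(x_n>z)\le\mathbb P(n<j)+3F.\tag{4}$$
By (b), the first term is at most $Ck_0/k$, and $F\le Ck/(\lambda z)$. ∎

A *cohort* consists of the first $J\le2N$ requests at some slot, followed as they grow and depart. Let $D$ be its current total size minus $M$, and let $S=(-D)^+$. If $D\le0$, the whole cohort is served. Otherwise its served members have total size above $M-L$.

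**Lemma B.3.** *Suppose no member of the cohort has size $L$. Let $d$ be the conditional mean increment of $D$. Then*
$$d\le J-N+p(L+S)+1.\tag{5}$$
*For every convex, continuously differentiable, piecewise $C^2$ function $\varphi$, conditionally on the current state,*
$$\mathbb E[\varphi(D')-\varphi(D)]\ge\varphi'(D)\,d+c_0N\ell\,\mathbf 1\{S\le M/2\}\inf_{[D-\ell,D]}\varphi'',\tag{6}$$
*where $c_0=2^{-10}$. If $\varphi$ is nonincreasing, then (6) holds for some $d$ satisfying (5) even when members have size $L$.*

*Proof.* At most $J$ members are served, with total size at least $M-L-S$. Those of size one contribute at most $2N\le\ell$ to this total. This gives (5).

The Taylor remainder of $\varphi$ at $D$ is always nonnegative. If $S\le M/2$, the served members of size at least $\ell/8$ have total size at least $M/4$. Such a member, of size $x$, is the only one to depart with probability at least $p/2$. In that case $D$ falls by some $z\ge x/2$, and the remainder is
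$$\int_0^z(z-u)\varphi''(D-u)\,du\ \ge\ \frac x4\cdot\frac{\ell}{32}\inf_{[D-\ell,D]}\varphi''.$$
Summing over these members gives (6).

For the last claim, let members of size $L$ depart with probability only $p$ during this one step. This increases $D'$ stochastically, so it can only decrease $\mathbb E\varphi(D')$. ∎

**Lemma B.4.** *In the open regime, fix $K\ge1$ and then a sufficiently small $\alpha>0$. The probability that some primary request at a position at most $N+3Kk_0$ has size at most $\alpha\beta$ is at most $C\alpha^{3/2}$.*

*Proof.* Call this event $E$, at time zero. On $E$, take the cohort that ends with such a request. Put
$$a=\alpha\beta,\qquad h=\sqrt{c_0N\ell a/8},\qquad \rho=4/a.$$
Since $\rho h\ge ck_0/\sqrt\alpha$, we may assume $\rho h\ge4Kk_0$.

Define $\varphi(D)=he^{-D/h}$ for $D\ge-h$, and $\varphi(D)=-eD$ otherwise. We apply Lemma B.3 in two cases.

- If $D>-h/2$, then $d\le\rho h$. Since $c_0N\ell/h^2=2\rho$, the drift of $\varphi$ is at least $\rho\varphi$.
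- If $D\le-h/2$, then $d\le3\rho S$ and $\varphi\le2eS$. The drift is at least $-3e\rho S\ge\rho\varphi-5e\rho S$.

Iterate for $a$ slots. We have $\varphi(D_0)\ge h$, $\varphi\le e(h+S)$ and $(1+\rho)^a\ge e^3$. Conditionally on the initial state, this gives
$$(1-e^{-2})h\le5e\rho\sum_{t<a}\mathbb ES_t+\mathbb ES_a.$$

Until time $a$, every request outside the cohort has size at most $2a$. Therefore $S_t\le R_{2a}(t)$. Averaging over $E$ and using stationarity and (3), we obtain
$$h\,\mathbb P(E)\le C(W+\lambda a^2)\le C\lambda a^2.$$
Finally, $\lambda a^2/h\le C\alpha^{3/2}$. ∎

## Appendix C. Gaps between Consecutive Requests

This appendix concerns backfilling FCFS in the open regime. Write
$$k=Kk_0,\qquad a=\alpha\beta,\qquad k'=K'k_0.$$
We choose the constants in the order $K,\alpha,K',\theta,\varepsilon$, with $\alpha\le1$, $K'>3K$ and $\theta\ge1$.

**Lemma C.1.** *For every sufficiently large $K$, there are $\alpha,K',\theta$ such that at least $9/10$ of the requests have a slot in which:*

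- *the request is primary and has size above $a$;*
- *its position is in $(N+3k,N+k']$;*
- *$\sum_{j\le n}e^{x_j/(2\ell)}\le\theta N$.*

*Proof.* Steps with size in $(a,2a]$ are performed at rate $(1-o(1))\lambda a\sim\alpha k_0$, and each request has at most $a$ of them. It suffices to show that each of the following five classes contains at most $1/100$ of these steps.

*1. Steps at positions at most $N-2k$.* By averaging, some $j\in(N-2k,N-k]$ satisfies
$$\mathbb P(x_j\le2a)\le\mathbb P(n<N-k)+2\lambda a/k\le C/K.$$
A request with a step in this class arrived at a position below $j$, jumped over $j$, or left $j$ with size at most $2a$. Arriving below $j$ requires that $n<N-k$ or that a departure occurs in that slot. Arrivals are independent of both events, so this concerns a fraction at most $C/K+\lambda$. Lemma B.1 bounds the other two fractions. The share of this class is thus at most $C/K+o(1)$.

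*2. Primary steps at positions in $(N-2k,N+3k]$.* By Lemma B.4, their rate is at most $5k\cdot C\alpha^{3/2}$. Their share is at most $CK\sqrt\alpha$.

*3. Secondary steps.* Their rate is at most $L/a=o(k_0)$.

*4. Steps at positions above $N+k'$.* By Lemma B.2(a), their share is at most $C/(K'\alpha^2)$.

*5. Remaining steps that violate the exponential bound.* The exponential sum has mean at most $\lambda\sum_xf_xe^{x/(2\ell)}\le CN$. By Markov's inequality, these steps have rate at most $Ck'/\theta$.

Choosing the constants in the stated order completes the proof. ∎

Define the gap at position $j$ by $\gamma_j=x_j-\max\{x_{j+1},1\}$.

**Lemma C.2.** *For every sufficiently large $K$, there are $c_K>0$, depending only on $K$, and an integer $y\ge c_K\ell/N$ such that*
$$\mathbb P(\gamma_j\ge5y)\ge1/7\qquad\text{for all }j\in(N+k,N+2k].$$

The bound $1/7$ does not depend on $K$, and Appendix D relies on this.

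*Proof.* Tag a request at the first slot described in Lemma C.1, and count time from that slot. Consider the cohort that ends with the tagged request. For $O(\beta)$ slots, its members have sizes strictly between $a$ and $L$ and satisfy $\sum e^{x_j/(2\ell)}\le2\theta N$. The tagged request departs during such a period with probability $o(1)$.

**Step 1: the cohort reaches the memory limit.** Put $T_1=\sqrt K\beta$. By Markov's inequality, the probability that at least $k$ members depart by time $T_1+\beta$ is at most $C/\sqrt K$.

Suppose this does not happen, the tagged request stays, and $D\le0$ throughout the first $T_1$ slots. Then the tagged request is served $T_1$ times at positions above $N$. By Lemma B.2(b), this concerns a fraction at most $Ck_0/(\lambda T_1)\le C/\sqrt K$.

Apart from these exceptions, $D$ enters $(0,2N]$ by time $T_1$.

**Step 2: it crosses the limit many times.** Put $\bar d=2k'$ and $h=c_0N\ell/(4\bar d)$. From that first entrance, divide time into cycles with two phases.

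- A *high phase* starts in $(0,2N]$ and ends when $D\le-a/2$ or $D\ge h$.
- The following *low phase* ends when $D>0$ or $D\le-h$.

Reaching $|D|\ge h$ is an *escape*. We stop everything at an escape, at the $k$th departure from the cohort, or at time $T_1+\beta$.

In a high phase, (5) gives $d\le\bar d$. In a low phase, at least $N$ members are served and their total size is at most $M$, so $d\ge-1$. The following estimates for one cycle are conditional on the history at its start.

We first bound the overshoot at the end $\tau$ of the high phase. Put $\Psi=e^{-D/(4\ell)}$. During the phase, $\Psi\le2$, and (6) shows that its drift is at least $c(N/\ell)\Psi$. Summing over the phase gives
$$\mathbb E\Psi_\tau\ge c\frac N\ell\,\mathbb E\sum_{t<\tau}\Psi_t.$$
Also, conditionally on the state at a time $t$ in the phase,
$$\mathbb E[\Psi_{t+1}^2;\text{ some member departs}]\le\Psi_t^2\Big(\prod_j\big(1+pe^{x_j/(2\ell)}\big)-1\Big)\le C\theta\frac N\ell\Psi_t.$$
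Without a departure in the last slot, $\Psi_\tau\le2$. Hence $\mathbb E\Psi_\tau^2\le4+C\theta\,\mathbb E\Psi_\tau$. Jensen's inequality gives
$$\mathbb E\Psi_\tau\le C\theta.\tag{7}$$

Next use $e^{-D/h}$ in the high phase and $e^{D/h}$ in the low phase. By (6), each has drift at least $\bar d/(3h)$. Their endpoint values obey the following bounds.

| Phase | Initial value is at least | Final value is at most |
|---|---|---|
| High | $1-2N/h$ | $1+(4\ell/h)\Psi_\tau-\tfrac12\mathbf 1\{\text{escape}\}$ |
| Low | $1-(4\ell/h)\Psi_\tau$ | $1+4N/h-\tfrac12\mathbf 1\{\text{escape}\}$ |

The stopping times are bounded. Optional stopping and (7) give, for each cycle,
$$\mathbb P(\text{escape})+\frac{\bar d}{h}\,\mathbb E[\text{length}]\le\frac{C\theta\ell}{h}.$$

Consider the first $Q=\lfloor\varepsilon N/\bar d\rfloor$ cycles. They contain an escape with probability at most $C\theta\varepsilon$. Their expected total length is at most $C\theta\varepsilon N\ell/\bar d^{\,2}\le C\theta\varepsilon\beta$. Thus, apart from the exceptions of Step 1 and a further fraction $C\theta\varepsilon$, all $Q$ cycles finish while the tagged request is still above position $N+2k$.

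The process $D$ rises by at most $2N$ per slot. Each completed cycle therefore spends at least $a/(8N)$ slots in $(-a/2,0]$. Together, the cycles spend at least $\Gamma:=Qa/(8N)$ slots there. Once the constants are fixed, $\Gamma$ has order $\ell/N$. In particular, $\Gamma\le a/2$.

**Step 3: the crossings leave a lasting gap.** Let $\gamma$ be the tagged request's gap, truncated at $a/2$. It does not decrease in a slot in which the tagged request is served. When $D\in(-a/2,0]$, the tagged request is served and no younger request of size at least $a/2$ is served. In such a slot, $\gamma$ increases by at least one unless it already equals $a/2$.

Divide the slots in which the tagged request is skipped into *episodes*: maximal runs in which the same set of older requests is served. If this set has $m$ members, then $M/(2L)\le m\le2N$. The memory they leave free starts at some $r$ below the tagged size and falls by $m$ in each slot. The episode ends only when one of them departs or they cease to fit together.

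Let $u$ be the tagged size minus $\gamma$ at the start of the episode. Every younger request then has size at most $u$, and $u>a/2$. After $\lceil\gamma/m\rceil$ slots the free memory is below $u$, and from then on $\gamma$ cannot fall further during the episode. An episode therefore multiplies $\gamma+2N$ by at least $1-1/m$.

Call an episode *harmful* if it reduces $\gamma$ at some point. This requires $r\ge u>a/2$. A harmful episode thus lasts at least $a/(2m)$ slots, unless a departure interrupts it.

Put $T=100k'/\lambda=O(\beta)$. Consider the first $T$ slots, for as long as the tagged position exceeds $N$. At most $k'$ older requests depart in this period. Allowing also for one unfinished episode, we get
$$\sum_{\text{harmful episodes}}\frac1m\le\frac{2T}{a}+(k'+1)\frac{2L}{M}\le H,$$
where $H$ depends only on $K'$ and $\alpha$. The product of all the loss factors is at least $e^{-2H}$.

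During the $Q$ cycles, $\gamma$ either reaches $a/2\ge\Gamma$ or receives at least $\Gamma$ unit increments. For the rest of the period, therefore,
$$\gamma+2N\ge\Gamma e^{-2H}.$$
Set $y=\lfloor\Gamma e^{-2H}/10\rfloor$. Since $\ell/N\ge N^2$, we obtain $\gamma\ge5y$ and $y\ge c_K\ell/N$.

**Step 4: counting.** By Little's law, requests spend on average at most $k'/\lambda$ slots at positions in $(N+k,N+k']$. At most $1/100$ of them spend more than $T$ slots there. The fraction of requests that are tagged and avoid all the exceptions is therefore at least
$$\frac9{10}-\frac C{\sqrt K}-C\theta\varepsilon-\frac1{100}-o(1).$$
This exceeds $1/2$ when $K$ is large and $\varepsilon$ is small. These requests traverse $(N+k,N+2k]$ with gap at least $5y$ throughout. Lemma B.1(a) and (b) give $1/2\le3\mathbb P(\gamma_j\ge5y)+o(1)$. ∎

## Appendix D. Proofs of Theorems 4.2 and 4.3

### D.1 Instability

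Suppose the system is stable. By (2), it suffices to prove $W\ge c\ell/N$ for backfilling and $W\ge c\beta$ for blocking. We may therefore assume $W\le\beta$, which is the open regime.

Put $B=C_2\beta$ and $\tau=\lceil5B/N\rceil$. Let $\mathcal G$ be the event that, at time zero,
$$|n-N|\le C_1k_0,\qquad x_n\le B,\qquad M-Z_n\le B,$$
and that no request departs in slots $0,\dots,\tau$.

There are absolute constants $C_1,C_2\ge1$ for which $\mathbb P(\mathcal G)\ge0.99$. Lemma B.2 controls the first two conditions. The quantity $M-Z_n$ is either less than $x_n$ or equal to $w$, and $\mathbb P(w>B)\le1/C_2$. A departure has probability at most $\lambda(\tau+1)=o(1)$.

Below, $n$, $x_j$, $\gamma_j$ and $Z_j$ refer to time zero. On $\mathcal G$, the first $n-1$ requests leave
$$r_t=M-Z_{n-1}-t(n-1)$$
tokens free, for as long as this number is nonnegative. The sequence starts in $[x_n,2B]$, falls by at most $2N$ per slot, and is negative by time $\tau$.

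**Backfilling.** Fix an absolute constant $K\ge\max\{C_1,4000C_2\}$ that is large enough for Lemma C.2. Let $G$ count the positions $j\in(N+k,N+2k]$ with $\gamma_j\ge5y$. Since $G\le k$,
$$\mathbb E[G\mathbf 1_{\mathcal G}]\ge k/7-k/100\ge k/8.$$

Work on $\mathcal G$. For each position counted by $G$, put $u_j=\max\{x_{j+1},1\}$. The intervals $[u_j+2y,u_j+3y)$ are disjoint subsets of $[0,x_n)$. Each contains at least $y/(4N)$ of the values $r_t$.

When $r_t$ lies in the interval for $j$, the requests at positions $n,\dots,j$ are skipped. The next request, if there is one, has size between $u_j$ and $u_j+\tau$. It is served because $\tau\le y$. Whether or not it exists, between $y$ and $3y$ tokens remain. They are either idle or used by requests of size at most $3y$. Thus $R_{3y}(t)\ge y$.

Sum over $t$ and use stationarity and $\tau+1\le6B/N$. This gives
$$\mathbb ER_{3y}\ge\frac1{\tau+1}\cdot\frac k8\cdot\frac{y^2}{4N}\ge\frac{ky^2}{192B}=\frac{K}{192C_2}\cdot\frac N\ell\,y^2\ge10\lambda y^2.$$
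On the other hand, (3) gives $\mathbb ER_{3y}\le W+9\lambda y^2$. Therefore
$$W\ge\lambda y^2\ge c\ell/N.$$

**Blocking.** Apply Lemma B.4 with $K=C_1$. For a small absolute $\alpha$ and $a=\alpha\beta$, the event $\mathcal G\cap\{x_n>a\}$ has probability at least $1/2$.

On this event, at least $a/(8N)$ of the values $r_t$ lie in $[a/2,a)$. In those slots, request $n$ does not fit, so all $r_t$ tokens are idle. Hence
$$W\ge\frac{a^2}{32N(\tau+1)}\ge c\beta.$$

### D.2 Stability

**Backfilling.** We apply Theorem 4.1. For a step size $x$, put $v=x-1\le M/2$ and $\zeta=1-g_x/g_1$. Then
$$\zeta=\frac{\sum_{z\le v}zf_z}{g_1}\ge c\min\{v/\ell,1\}^2.$$
For $v\le\ell$, maximizing a quadratic in $v/\ell$ gives $v/M-\zeta\le CN^{-2}$. For $v>\ell$, this difference is negative. Hence
$$\frac{M-x+1}{g_x}=\mu\,\frac{1-v/M}{1-\zeta}\ge\mu\big(1-2(v/M-\zeta)^+\big)\ge\mu(1-CN^{-2}).$$
This completes the proof of Theorem 4.2. ∎

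**Blocking.** First consider the saturated regime. For $40\beta\le z\le\ell$, apply (4) with $k=\lfloor Nz/(20\ell)\rfloor$. A request counted by $F$ is served at least $z/2$ times either at positions above $N$ or at positions in $[N-k,N]$. By Lemma B.2(b), the first case concerns a fraction at most $C\beta/z$.

In the second case, consider these services apart from the first and the last. During each one, at least $N/2$ older requests of size at least two are served. Each of them departs independently with probability at least $p$, yet at most $k$ depart in total. This requires at most $k$ successes in the first $\lfloor zN/5\rfloor$ such trials, whose mean is at least $3k$. By comparison with a binomial variable and Chebyshev's inequality, the probability is at most $C/k$.

It follows that $\mathbb P(x_n>z)\le C\beta/z$ throughout this range of $z$. Since $w<x_{n+1}\le x_n\le L$,
$$W\le\mathbb Ex_n\le40\beta+C\beta\ln(\ell/\beta)+CL\beta/\ell\le C\beta\ln N.$$
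By (2), every recurrent class of the saturated chain has throughput at least $\mu(1-CN^{-4/3}\ln N)$.

Now let the original system have an arrival rate $\lambda$ below this value. The saturated chain is finite, so there is a $T$ such that, from every state, its expected number of departures in $T$ slots exceeds $\lambda T+1$. Whenever the original system holds more than $M(T+1)$ requests, it serves them exactly as the saturated system does for the next $T$ slots. Its queue length therefore has $T$-step drift at most $-1$ outside a finite set, and finite drift on that set. Foster's criterion gives positive recurrence, which completes the proof of Theorem 4.3. ∎
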